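\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MC}{\operatorname{MC}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\VAL}{\operatorname{VAL}}

\title{The Price of Task-Agnostic Distributional Fairness\\ for Multi-Output Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional parity is task-agnostic: once a model's output is independent of the sensitive attribute, so is every decision based on it. We determine the worst-case cost of this guarantee. A task assigns individuals to positions with fixed quotas, and its utility is linear in the $k$ outputs of the model. The price of a randomized fair post-processing is the largest factor, over all tasks, by which its gain over a lottery falls short of the gain of the best fair decision designed for the task. Price $1$ is known to be attainable for $k=1$. For $k=2$, we prove that every model with integrable outputs has a post-processing whose price is at most an absolute constant, whatever the number $m$ of groups. For finitely supported outputs, it can be computed in polynomially many arithmetic operations. For every $k\ge3$, the best price that can be guaranteed is exactly $m$. The Wasserstein barycenter has unbounded price already for $k=m=2$. Our examples with three outputs use small quotas and have small gains, but in sufficiently high dimension the factor $m$ persists for unit-norm outputs and positions with gains of at least $1/6$. As a consequence, sums of centered random vectors with given marginals always have a largest law in convex order, up to a dilation independent of the number of summands, precisely in dimensions one and two.
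\end{abstract}

\section{Introduction}

A multi-output model is often built before its uses are known. It produces a vector of class probabilities, predicted outcomes or learned features, and different users turn that vector into different decisions. College admission is the motivating example of \citet{li2025}. One model predicts several outcomes for every applicant, while each college has its own weights and its own number of seats.

A natural way to make all these decisions fair is to post-process the output once, so that it has the same distribution in every group. This requirement is called distributional parity. \citet{li2025} enforce it by transporting each group to a Wasserstein barycenter, which changes the output as little as possible in mean square. They also point out a limitation: such a strong requirement may cost more predictive performance than a fairness constraint tailored to the application.

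This raises the question studied here. \emph{Can one fair output be nearly as useful, for every task, as the best fair decision for that task?} With a single output the answer is yes, with no loss, because it suffices to release each individual's rank within their group. With several outputs, different weights give different rankings. Each ranking is fair by itself, but together they may reveal the group. Some loss is then unavoidable, and we ask whether it stays bounded.

We measure the loss by a ratio of gains, which we call the price (Definition~\ref{def:price}). Tasks have fixed quotas and utilities linear in the output. The post-processing knows the output distributions, observes the group and may randomize. Our contributions are as follows.
\begin{itemize}
\item With two outputs, we construct a fair post-processing whose price is at most an absolute constant. The bound holds for any number of groups and any integrable distributions. The construction uses polynomially many arithmetic operations on finitely supported distributions. In contrast, the barycenter has unbounded price on pairs of Gaussian groups in the plane.
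\item With three or more outputs and $m$ groups, the optimal worst-case price is exactly $m$. The lower bound needs only tasks that admit a small fraction of the population by a weighted score. In high dimension, we obtain the same factor for assignment tasks with unit-norm positions, unit-norm outputs and gains of at least $1/6$.
\item These results determine when comonotone couplings have an approximate multivariate analogue in convex order. A dilation factor independent of the number of summands exists in the plane and in no higher dimension. If only centrally symmetric tasks are allowed, the price is at most $32k^3$ with $k$ outputs, for every $m$.
\end{itemize}

\section{Related work}

The barycenter description of optimal fair regression is due to \citet{chzhen2020} and \citet{legouic2020}, and \citet{li2025} develop it into a method for multi-output models. For a fixed classification loss, optimal post-processing is studied by \citet{xian2023} and \citet{xian2024}. Each of these methods optimizes one objective. Fair representation learning aims to serve tasks that are not yet known \citep{zemel2013,madras2018}. \citet{mcnamara2019} call the resulting loss the cost of mistrust, and \citet{lechner2021} prove impossibility results when the data distribution or the labeling task changes. We keep the distribution fixed and compare with the best decision that is itself fair.

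The closest results concern exact optimality. \citet{strack2024} characterize the signals that are independent of protected information. Their quantile signal is optimal for all decisions that depend on a scalar posterior mean. \citet{he2021} obtain a dominant private signal for a binary state, and \citet{ercan2026} classifies when one fair representation is exactly optimal for every task. The scalar case rests on the classical fact that comonotone sums are largest in convex order \citep{meilijson1979}. This fact has no exact counterpart for multivariate marginals \citep{ruschendorf2004,puccetti2010}, although there are counterparts relative to a fixed reference measure \citep{ekeland2012}. To our knowledge, neither the constant-factor result in the plane nor the sharp factor in higher dimensions was known.

Several of our tools are borrowed. The relation between convex order and maximal correlation is discussed by \citet{wiesel2023}. Our chains resemble the discretizing sequences used for quasiconcave functions \citep{gogatishvili2003}. Repeatedly removing a small approximating subset is a technique from robust coresets \citep{agarwal2008}, and maximum-volume bases are also known as barycentric spanners \citep{awerbuch2008}. Incidence configurations are a standard source of lower bounds in range searching \citep{fredman1981}. Our high-dimensional example uses the vector representation of the game of \citet{chsh1969}.

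\section{Preliminaries}

Let $X$ be a feature vector and $S\in[m]=\{1,\dots,m\}$ a sensitive attribute with $p_s=\P(S=s)>0$. A trained model has output $U=f^*(X,S)\in\R^k$. We assume throughout that $\E\|U\|<\infty$, and we write $t_+=\max(t,0)$.

\subsection{Distributional Parity and Downstream Tasks}

\begin{definition}[Distributional parity]
A \emph{release} is a random variable $Z$, with values in a standard Borel space, drawn from a Markov kernel given $(X,S)$. It is \emph{fair} if it is independent of $S$.
\end{definition}

A \emph{task} is a finitely supported probability measure $\alpha$ on $\R^k$. Its atoms are \emph{positions} and their masses are \emph{quotas}. A \emph{decision} is a random position $A$ with law $\alpha$, and its utility is $\ip AU$. Its \emph{gain} over a lottery with the same quotas is
\[
G(A)=\E\ip{A}{U-\E U}.
\]
For example, the \emph{selection task} $\alpha_{\theta,q}=q\delta_\theta+(1-q)\delta_0$ admits a fraction $q$ of the population and values each admitted individual at $\ip\theta U$. We compare the two quantities
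\begin{align*}
\OPT(\alpha)&=\sup\{G(A): A\text{ is a fair release with law }\alpha\},\\
\VAL(Z,\alpha)&=\sup\{G(A): A\text{ has law }\alpha\text{ and is drawn from a kernel given }Z\}.
\end{align*}
If $Z$ is fair, every decision drawn from it is fair, so $0\le\VAL(Z,\alpha)\le\OPT(\alpha)$.

\begin{definition}[Price]\label{def:price}
The \emph{price} of a fair release $Z$ is the smallest $\kappa\ge1$ such that $\OPT(\alpha)\le\kappa\VAL(Z,\alpha)$ for every task $\alpha$, and is infinite if there is no such $\kappa$. We write
\[
\kappa(k,m)=\sup_{\text{models}}\ \inf_{Z\text{ fair}}\ \operatorname{price}(Z),
\]
where the supremum is over all models and data distributions with $k$ outputs and $m$ groups.
\end{definition}

\subsection{Maximal Correlation and Couplings}

The maximal correlation of a task $\alpha$ and an integrable law $\nu$ is
\[
\MC(\alpha,\nu)=\max\{\E\ip AW: A\sim\alpha,\ W\sim\nu\}.
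\]
If $\nu$ is centered, translating $\alpha$ does not change this value. Put $V=p_S(U-\E[U\mid S])$, and let $\mu_s$ be the law of $V$ given $S=s$. The laws $\mu_s$ are centered, and every family of centered integrable laws arises from some model. For a coupling $(V_1,\dots,V_m)\sim\gamma$ of $\mu_1,\dots,\mu_m$, let $\nu_\gamma$ be the law of $\sum_sV_s$. The next lemma is the standard correspondence between fair releases and couplings.

\begin{lemma}\label{lem:reduction}
\begin{enumerate}
\item[(i)] $\OPT(\alpha)=\sum_s\MC(\alpha,\mu_s)$ for every task $\alpha$.
\item[(ii)] For every fair release $Z$ there is a coupling $\gamma$ with $\VAL(Z,\alpha)\le\MC(\alpha,\nu_\gamma)$ for all $\alpha$.
\item[(iii)] For every coupling $\gamma$ there is a fair release $Z\in\R^k$ with $\VAL(Z,\alpha)=\MC(\alpha,\nu_\gamma)$ for all $\alpha$.
\end{enumerate}
\end{lemma}

The release in (iii) is explicit. For an individual in group $s$, set $V_s=V$, draw the other components from their conditional law under $\gamma$, and output
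\begin{equation}\label{eq:release}
Z=\E U+V_1+\dots+V_m.
\end{equation}
All proofs are in Appendix~\ref{app}.

\section{Structure of the Optimal Price}

Our main theorem separates three regimes. The first is the known scalar case.

\begin{theorem}\label{thm:main}
Let $C_0=12960$. For every $m\ge2$,
\[
\kappa(1,m)=1,\qquad 2\le\kappa(2,m)\le\min(m,C_0),\qquad \kappa(k,m)=m\quad\text{for all }k\ge3.
\]
\end{theorem}

The upper bound $m$ comes from the independent coupling. Thus, from three outputs on, no method has a better worst-case guarantee than combining an individual's output with randomly drawn outputs from the other groups.

\medskip\noindent\textbf{Remark:} The price is unchanged by injective affine transformations of $U$. If $U$ is the vector of conditional probabilities of $K$ classes, it lies in an affine space of dimension $K-1$, and the expected utility of any action whose payoff depends on the class is linear in $U$. The optimal worst-case price is therefore $1$ for two classes, bounded for three classes, and $m$ for four or more. For the last claim, we place the finitely supported examples of Section~\ref{sec:hard} inside the simplex by an affine map.

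\medskip
Theorem~\ref{thm:main} also has a formulation without quotas. When utilities are affine in the output, the optimal expected utility is a convex function of the posterior mean. The following statement compares couplings on all such functions.

\begin{corollary}\label{cor:convex}
Any centered integrable laws $\mu_1,\dots,\mu_m$ on $\R^2$ have a coupling $(V_s)$ such that
\begin{equation}\label{eq:convex}
\E\,h\Big(\sum_sV_s'\Big)\le\E\,h\Big(C_0\sum_sV_s\Big)
\end{equation}
for every coupling $(V'_s)$ of the same laws and every convex $h:\R^2\to\R$. On $\R^k$ with $k\ge3$, the smallest positive constant that can replace $C_0$ for all families of $m$ laws is $m$.
\end{corollary}

The constant price in the plane is not achieved by the barycenter.

\begin{proposition}\label{prop:bary}
For every $\varepsilon>0$ there are two equally likely groups with nondegenerate Gaussian outputs in $\R^2$ for which optimal transport to the Wasserstein-2 barycenter has price at least $1/(2\varepsilon)$. A selection task with quota $1/2$ witnesses this bound.
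\end{proposition}

\section{Fair Post-Processing with Two Outputs}\label{sec:plane}

We describe the construction for finitely supported $\mu_s$. It divides each group into layers, combines atoms from corresponding layers into clusters, and turns the clusters into a coupling.

\subsection{Chains}

Identify a point $x=(x_1,x_2)$ with $x_1>0$ with the affine function $x(\tau)=x_1\tau+x_2$. Identify a position $a$ with $a_2>0$ with $a(\tau)=a_2\tau+a_1$. Then
\begin{equation}\label{eq:affine}
\ip ax=a_2\,x(a_1/a_2)=x_1\,a(x_2/x_1).
\end{equation}
Other sign patterns are handled by reflecting the coordinates of both $a$ and $x$.

Let $P$ be a finite nonempty set of affine functions with positive slopes, and let $F=\max_{f\in P}f_+$. Let $\tau_1$ be the largest zero of $F$. Given $\tau_l$, let $f_l\in P$ be the function that equals $F$ just to the right of $\tau_l$. Let $\tau_{l+1}$ be the smallest $\tau>\tau_l$ with $F(\tau)=3f_l(\tau)$. If there is none, set $\tau_{l+1}=\infty$ and stop. We call the resulting set $\{f_1,\dots,f_r\}$ the \emph{chain} of $P$.

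\begin{lemma}\label{lem:chain}
The construction terminates and has the following properties.
\begin{enumerate}
\item[(a)] $F\le3f_l$ on $[\tau_l,\tau_{l+1})$ for $l\le r$.
\item[(b)] $f_{l+1}\ge3f_l$ on $[\tau_{l+1},\infty)$ for $l<r$.
\item[(c)] $\sum_{l\in L}f_l(\tau)_+\le3\max_{l\in L}f_l(\tau)_+$ for every $\tau$ and every nonempty $L\subseteq[r]$.
\end{enumerate}
\end{lemma}

Property (a) says that the chain contains a nearly best point for every direction under consideration. Property (c) says that few points of the chain matter in any one direction. Obtaining both properties at once is where we use the dimension.

\subsection{Clusters}

A \emph{cluster} $c$ is a nonempty set of groups together with one atom $c_s$ of $\mu_s$ for each group $s$ in the set. Its vector is $y(c)=\sum_sc_s$. Clusters are \emph{disjoint} if no two of them use the same atom of the same group.

\begin{lemma}\label{lem:cluster}
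For each $s$, let $Q_s$ be empty or a chain of atoms of $\mu_s$, with not all $Q_s$ empty. One can form a family $\cC$ of disjoint clusters from these atoms such that
\[
\sum_s\sum_{x\in Q_s}\ip ax_+\le18\max_{c\in\cC}\ip a{y(c)}_+\qquad\text{whenever }a_2>0.
\]
\end{lemma}

The next lemma holds in every dimension. It realizes any weighted family of clusters that uses at most half of the available mass.

\begin{lemma}\label{lem:realize}
Let $\lambda$ be a measure on clusters with total mass at most $1/2$ and $\lambda\{c:c_s=x\}\le\mu_s\{x\}/2$ for all $s$ and $x$. There is a coupling $\gamma$ such that
\[
\int\ip a{y(c)}_+\,d\pi(a,c)\le2\MC(\alpha,\nu_\gamma)
\]
for every centered task $\alpha$ and every nonnegative measure $\pi$ whose marginals are at most $\alpha$ and $\lambda$. The coupling is a mixture of $|\operatorname{supp}\lambda|+1$ product measures.
\end{lemma}

\subsection{Peeling and the Complete Method}

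Suppose a rule selects a nonempty subset of any nonempty finite set. To \emph{peel} a finitely supported measure $\mu$, apply the rule to its support and remove mass at unit speed from every selected point. Whenever a point is exhausted, apply the rule again to the remaining support. Let $Q(u)$ be the set selected at time $u$, which is empty once all mass is gone. This \emph{layer} changes at most $|\operatorname{supp}\mu|$ times, and
\begin{equation}\label{eq:peel}
\mu=\int_0^\infty\sum_{x\in Q(u)}\delta_x\,du.
\end{equation}

We use two rules. The \emph{chain rule} selects the chain. The \emph{basis rule} applies to nonzero vectors and selects among them a basis $B$ of their span with maximum volume. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis. Each such vector $y$ therefore satisfies
\begin{equation}\label{eq:basis}
|\ip ay|\le\sum_{y'\in B}|\ip a{y'}|\qquad\text{for all }a.
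\end{equation}

\begin{algorithm}[ht]
\caption{Post-Processing by Peeling and Clustering}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Centered, finitely supported laws $\mu_1,\dots,\mu_m$ on $\R^2$.
\STATE Choose linear coordinates in which every nonzero atom has $x_1\neq0$.
\FOR{$(\sigma,\sigma')\in\{-1,1\}^2$}
\STATE In the coordinates $(\sigma x_1,\sigma'x_2)$, peel the restriction of each $\mu_s$ to $\{\sigma x_1>0\}$ by the chain rule, obtaining layers $Q_s(u)$.
\STATE Apply Lemma~\ref{lem:cluster} to $(Q_s(u))_s$ to obtain $\cC(u)$, which is empty if all layers are empty.
\STATE Set $\lambda_{\sigma\sigma'}=\int\sum_{c\in\cC(u)}\delta_c\,du$.
\ENDFOR
\STATE Peel $\bar\lambda=\sum_{\sigma,\sigma'}\lambda_{\sigma\sigma'}$ by the basis rule, applied to the vectors $y(c)$. Let $\lambda_0$ be the measure removed by time $1$.
\STATE Apply Lemma~\ref{lem:realize} to $\lambda=\lambda_0/4$ to obtain $\gamma$.
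\STATE \textbf{Output:} The release \eqref{eq:release}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:plane}
Every model with two integrable outputs has a fair release $Z\in\R^2$ with price at most $C_0$. If the outputs are finitely supported, Algorithm~\ref{alg} produces such a release, using a number of arithmetic operations polynomial in the total number of atoms.
\end{theorem}

In higher dimensions, bases can replace chains if utilities are controlled in absolute value. This gives a bound independent of $m$ for \emph{symmetric} tasks, meaning those invariant under $a\mapsto-a$.

\begin{proposition}\label{prop:sym}
Every model with $k$ integrable outputs has a fair release $Z$ such that $\OPT(\alpha)\le32k^3\VAL(Z,\alpha)$ for every symmetric task $\alpha$.
\end{proposition}

\section{Hard Instances with Three or More Outputs}\label{sec:hard}

In the following examples, each task seeks one type of individual from each group. A fair release must in effect match types across groups before the task is known. We arrange that, for a typical task, a matched tuple seldom contains more than one of the desired types.

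\begin{theorem}\label{thm:three}
Let $m\ge2$ and $0<\eta<1/4$, and fix any positive group proportions. There are a model with finitely supported outputs in $\R^3$, a quota $q$ and a finite set of weight vectors with the following property. For every fair release $Z$, some weight vector $\theta$ in the set satisfies
\[
\OPT(\alpha_{\theta,q})>0\qquad\text{and}\qquad\OPT(\alpha_{\theta,q})\ge(1-4\eta)\,m\,\VAL(Z,\alpha_{\theta,q}).
\]
One can take $q\ge(\eta/m)^{O(m)}$. With outputs in $\R^6$, one can take $q\ge(\eta/m)^{O(1)}$.
\end{theorem}

The gains in these examples are small relative to the range of the utilities. The next theorem shows that, in high dimension, the same loss occurs when the gains are of constant order. Its setting is that of normalized embeddings assigned to normalized prototypes.

\begin{theorem}\label{thm:unit}
For all $m\ge2$ and $\eta>0$ there are a dimension $k$, a model with $m$ equally likely groups and $\|U\|_2=1$, and a finite family of tasks whose positions are unit vectors, such that the following holds. Every task in the family has $\OPT(\alpha)\ge1/6$, and every fair release $Z$ has $\VAL(Z,\alpha)\le(1+\eta)\OPT(\alpha)/m$ for some task in the family.
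\end{theorem}

\noindent\textbf{Remark:} A finite tuple of decisions that is jointly independent of $S$ is itself a fair release. Theorems~\ref{thm:three} and~\ref{thm:unit} therefore apply even when all tasks are known in advance, provided that their decisions must be fair jointly.

\section{Conclusion and Discussion}

We have determined, exactly for $k\ge3$ and up to an absolute constant for $k=2$, the worst-case price of serving all linear tasks with quotas through one fair release. With two outputs, a single post-processing retains a constant fraction of every task's optimal fair gain. With three or more, the fraction that can be guaranteed is $1/m$. Minimizing the mean squared change of the output guarantees no positive fraction.

The results have several limitations. The constant $C_0$ is large and has not been optimized, and $\kappa(2,m)$ remains unknown for $m\ge3$. Our lower bounds use small quotas and describe the worst case. They leave open the optimal dependence on the smallest quota in a fixed dimension. Finally, Algorithm~\ref{alg} takes the group distributions as given, and we do not study its extension to out-of-sample data.

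\subsubsection*{Broader Impact Statement}

These results concern the cost of one fairness requirement and are not an argument against enforcing fairness. They indicate that a shared fair representation should be evaluated on its intended tasks, especially when those tasks are highly selective. Our releases are randomized, so identical individuals may receive different outputs.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2008)]{agarwal2008}
P.~K. Agarwal, S.~Har-Peled, and H.~Yu. Robust shape fitting via peeling and grating coresets. \emph{Discrete \& Computational Geometry}, 39, 2008.

\bibitem[Awerbuch \& Kleinberg(2008)]{awerbuch2008}
B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74, 2008.

\bibitem[Chzhen et~al.(2020)]{chzhen2020}
E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto, and M.~Pontil. Fair regression with Wasserstein barycenters. In \emph{NeurIPS}, 2020.

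\bibitem[Clauser et~al.(1969)]{chsh1969}
J.~F. Clauser, M.~A. Horne, A.~Shimony, and R.~A. Holt. Proposed experiment to test local hidden-variable theories. \emph{Physical Review Letters}, 23, 1969.

\bibitem[Ekeland et~al.(2012)]{ekeland2012}
I.~Ekeland, A.~Galichon, and M.~Henry. Comonotonic measures of multivariate risks. \emph{Mathematical Finance}, 22, 2012.

\bibitem[Ercan(2026)]{ercan2026}
E.~Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

\bibitem[Fredman(1981)]{fredman1981}
M.~L. Fredman. Lower bounds on the complexity of some optimal data structures. \emph{SIAM Journal on Computing}, 10, 1981.

\bibitem[Gogatishvili \& Pick(2003)]{gogatishvili2003}
A.~Gogatishvili and L.~Pick. Discretization and anti-discretization of rearrangement-invariant norms. \emph{Publicacions Matem\`atiques}, 47, 2003.

\bibitem[He et~al.(2021)]{he2021}
K.~He, F.~Sandomirskiy, and O.~Tamuz. Private private information. arXiv:2112.14356, 2021.

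\bibitem[Lechner et~al.(2021)]{lechner2021}
T.~Lechner, S.~Ben-David, S.~Agarwal, and N.~Ananthakrishnan. Impossibility results for fair representations. arXiv:2107.03483, 2021.

\bibitem[Le~Gouic et~al.(2020)]{legouic2020}
T.~Le~Gouic, J.-M. Loubes, and P.~Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720, 2020.

\bibitem[Li et~al.(2025)]{li2025}
G.~Li, Q.~Lin, A.~Ghosh, and T.~Yang. Multi-output distributional fairness via post-processing. \emph{Transactions on Machine Learning Research}, 2025. arXiv:2409.00553.

\bibitem[Madras et~al.(2018)]{madras2018}
D.~Madras, E.~Creager, T.~Pitassi, and R.~Zemel. Learning adversarially fair and transferable representations. In \emph{ICML}, 2018.

\bibitem[McNamara et~al.(2019)]{mcnamara2019}
D.~McNamara, C.~S. Ong, and R.~C. Williamson. Costs and benefits of fair representation learning. In \emph{AIES}, 2019.

\bibitem[Meilijson \& N\'adas(1979)]{meilijson1979}
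I.~Meilijson and A.~N\'adas. Convex majorization with an application to the length of critical paths. \emph{Journal of Applied Probability}, 16, 1979.

\bibitem[Puccetti \& Scarsini(2010)]{puccetti2010}
G.~Puccetti and M.~Scarsini. Multivariate comonotonicity. \emph{Journal of Multivariate Analysis}, 101, 2010.

\bibitem[R\"uschendorf(2004)]{ruschendorf2004}
L.~R\"uschendorf. Comparison of multivariate risks and positive dependence. \emph{Journal of Applied Probability}, 41, 2004.

\bibitem[Strack \& Yang(2024)]{strack2024}
P.~Strack and K.~H. Yang. Privacy-preserving signals. \emph{Econometrica}, 92, 2024.

\bibitem[Wiesel \& Zhang(2023)]{wiesel2023}
J.~Wiesel and E.~Zhang. An optimal transport-based characterization of convex order. \emph{Dependence Modeling}, 11, 2023.

\bibitem[Xian et~al.(2023)]{xian2023}
R.~Xian, L.~Yin, and H.~Zhao. Fair and optimal classification via post-processing. In \emph{ICML}, 2023.

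\bibitem[Xian \& Zhao(2024)]{xian2024}
R.~Xian and H.~Zhao. A unified post-processing framework for group fairness in classification. arXiv:2405.04025, 2024.

\bibitem[Zemel et~al.(2013)]{zemel2013}
R.~Zemel, Y.~Wu, K.~Swersky, T.~Pitassi, and C.~Dwork. Learning fair representations. In \emph{ICML}, 2013.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:reduction}}

If $A$ is independent of $S$, then $\E\ip A{\E[U\mid S]-\E U}=0$. Hence
\begin{equation}\label{eq:gain}
G(A)=\sum_s\E[\ip AV\mid S=s].
\end{equation}

(i) The $s$th term is at most $\MC(\alpha,\mu_s)$. Equality holds in every term if, in each group, $A$ is drawn given $V$ from an optimal coupling of $\alpha$ and $\mu_s$. This decision has law $\alpha$ in every group, so it is fair.

(ii) Given $Z$, draw $V_1,\dots,V_m$ independently, with $V_s$ following the conditional law of $V$ given $Z$ and $S=s$. Since $Z$ is independent of $S$, the pair $(Z,V_s)$ has the law of $(Z,V)$ given $S=s$. In particular, the law $\gamma$ of $(V_s)_s$ is a coupling of the $\mu_s$. For a decision drawn from $Z$, \eqref{eq:gain} becomes $G(A)=\E\ip A{\sum_sV_s}\le\MC(\alpha,\nu_\gamma)$.

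(iii) The tuple in \eqref{eq:release} has law $\gamma$ in every group, so $Z$ is fair. For a decision drawn from $Z$, \eqref{eq:gain} becomes $G(A)=\sum_s\E\ip A{V_s}=\E\ip A{Z-\E U}$. Its maximum over decisions with law $\alpha$ is $\MC(\alpha,\nu_\gamma)$. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

Just to the right of $\tau_l$ we have $0<F=f_l<3f_l$. Thus $\tau_{l+1}>\tau_l$ is well defined, and (a) follows by continuity.

The affine function $f_{l+1}-3f_l$ is negative just to the right of $\tau_l$ and vanishes at $\tau_{l+1}$, so its slope is positive. This proves (b). It also shows that the slopes of the $f_l$ increase strictly, so the construction terminates.

Let $z_l\le\tau_l$ be the zero of $f_l$. Since $f_{l+1}-3f_l$ is negative at $z_l$, we have $z_l<z_{l+1}$. For $l+2\le r$, the inequalities $z_l<z_{l+1}<z_{l+2}$ give
\[
f_{l+1}=\beta f_l+\beta'f_{l+2}\qquad\text{with }\beta,\beta'>0.
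\]
At $\tau_{l+2}$ we have $f_l>0$ and $f_{l+2}=3f_{l+1}>0$, so $\beta'\le1/3$. At $\tau_{l+1}$ we have $f_{l+1}=F>0$, $f_l=F/3$ and $f_{l+2}\le F$, so $1\le\beta/3+\beta'$. Therefore $\beta\ge2$, and $f_{l+1}(\tau)\ge2f_l(\tau)$ whenever $f_{l+2}(\tau)>0$.

Fix $\tau$. The functions that are positive at $\tau$ form an initial segment $f_1,\dots,f_j$ of the chain. The values $f_1(\tau),\dots,f_{j-1}(\tau)$ at least double at each step, so any subfamily of them sums to at most twice its largest member. Allowing for the one further value $f_j(\tau)$ proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:cluster}}

Let $F_s=\max_{x\in Q_s}x(\cdot)_+$, with $F_s=0$ if $Q_s$ is empty, and let $F=\sum_sF_s$. Then $F=\max_cy(c)(\cdot)_+$, where $c$ ranges over all clusters formed from the $Q_s$. Let $g_1,\dots,g_r$ be the chain of this family of functions $y(c)$, with associated times $\tau_l$.

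Since $g_l=F$ just to the right of $\tau_l$, we can write $g_l$ as a sum over the groups $s$ for which $F_s$ is positive there. The summand for $s$ is the atom of $Q_s$ that equals $F_s$ there. All these summands are nonnegative on $[\tau_l,\infty)$.

Let the cluster $c^l$ consist of the summands of $g_l$ that are not summands, for the same group, of an earlier $g_j$. For $\tau\ge\tau_l$, Lemma~\ref{lem:chain}(b) shows that the deleted summands total at most
\[
\sum_{j<l}g_j(\tau)\le g_l(\tau)\sum_{i\ge1}3^{-i}=\tfrac12g_l(\tau).
\]
So $y(c^l)\ge g_l/2$ on $[\tau_l,\infty)$. In particular, each $c^l$ is nonempty, and these clusters are disjoint by construction. For $\tau\in[\tau_l,\tau_{l+1})$, parts (c) and (a) of Lemma~\ref{lem:chain} give
\[
\sum_s\sum_{x\in Q_s}x(\tau)_+\le3F(\tau)\le9g_l(\tau)\le18\,y(c^l)(\tau).
\]
For $\tau<\tau_1$ the left side is zero. The lemma follows from \eqref{eq:affine}. \qed

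\subsection{Proof of Lemma~\ref{lem:realize}}

Let $\Omega$ equal the cluster $c$ with probability $\lambda\{c\}$, and an extra symbol $*$ with the remaining probability. Given $\Omega=c$, set $V_s=c_s$ for the groups in $c$, and draw $V_s\sim\mu_s$ independently for the other groups. These cases give the event $\{V_s=x\}$ probability at most $\mu_s\{x\}/2+\mu_s\{x\}/2$. The unused part of each $\mu_s$ is therefore a nonnegative measure, and its mass is $\P(\Omega=*)$. Given $\Omega=*$, draw the $V_s$ independently from these measures after normalizing them. This defines a coupling $\gamma$.

Let $\omega$ be the law of $\Omega$, and let $M(\Omega)=\E[\sum_sV_s\mid\Omega]$. Since the $\mu_s$ are centered, $\E M(\Omega)=0$ and $M(c)=y(c)$.

Given $\pi$, first delete the pairs with $\ip a{y(c)}<0$. Let $\pi_1\le\alpha$ and $\pi_2\le\omega$ be the marginals of what remains, and let $t$ be its mass. The measure
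\[
\alpha\otimes\omega+\tfrac12\big(\pi-\pi_1\otimes\omega-\alpha\otimes\pi_2+t\,\alpha\otimes\omega\big)
\]
is nonnegative and has marginals $\alpha$ and $\omega$. Draw $(A,\Omega)$ from it, and then draw $(V_s)_s$ given $\Omega$. Every product term contributes zero to $\E\ip A{M(\Omega)}$, because one of its factors is centered. Hence
\[
\MC(\alpha,\nu_\gamma)\ge\E\ip A{M(\Omega)}=\tfrac12\int\ip a{y(c)}\,d\pi.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:plane}}

We first show that, up to a constant factor, it is enough to compare layers removed at the same time.

\begin{lemma}\label{lem:layers}
Peel the restrictions of finitely supported laws $\alpha$ and $\mu$ to sets $H$ and $H'$, obtaining layers $R(u)$ and $Q(u)$. Let $w\ge0$ be a function on $H\times H'$. Suppose that, whenever $u\le u'$,
\begin{align*}
w(a,x)&\le L\sum_{x'\in Q(u)}w(a,x')&&\text{for }a\in R(u),\ x\in Q(u'),\\
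w(a,x)&\le L\sum_{a'\in R(u)}w(a',x)&&\text{for }a\in R(u'),\ x\in Q(u).
\end{align*}
Then every coupling $(A,W)$ of $\alpha$ and $\mu$ satisfies
\[
\E\big[w(A,W)\mathbf 1_{\{A\in H,\,W\in H'\}}\big]\le2L\int\sum_{a\in R(u)}\sum_{x\in Q(u)}w(a,x)\,du.
\]
\end{lemma}

\begin{proof}
If $A\in H$, draw $T$ uniformly from $\{u:A\in R(u)\}$. If $W\in H'$, draw $T'$ uniformly from $\{u:W\in Q(u)\}$. When both are defined and $T\le T'$, we have $w(A,W)\le L\sum_{x\in Q(T)}w(A,x)$. By \eqref{eq:peel}, the expectation of this bound over $\{A\in H\}$ is $L$ times the integral in the statement. The case $T>T'$ is symmetric.
\end{proof}

\paragraph{The algorithm is well defined.}
Assume for now that the $\mu_s$ are finitely supported. Each atom takes part in at most two of the four sign patterns, and the clusters in each $\cC(u)$ are disjoint. Thus $\bar\lambda\{c:c_s=x\}\le2\mu_s\{x\}$. The vectors $y(c)$ are nonzero, and a basis has at most two elements, so $\lambda_0\le\bar\lambda$ has mass at most $2$. Hence $\lambda=\lambda_0/4$ satisfies the hypotheses of Lemma~\ref{lem:realize}.

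With $n$ atoms in total, there are $O(n)$ distinct tuples of layers, each giving at most $n$ clusters. The construction in Lemma~\ref{lem:cluster} needs only the piecewise affine function $\sum_sF_s$, which has $O(n)$ pieces. The final peeling acts on $O(n^2)$ clusters. All steps, including computing the conditional laws of the mixture $\gamma$, therefore take polynomially many arithmetic operations.

\paragraph{Matching positions to clusters.}
By Lemma~\ref{lem:reduction}, we must prove that every task satisfies
\begin{equation}\label{eq:goal}
\sum_s\MC(\alpha,\mu_s)\le C_0\MC(\alpha,\nu_\gamma).
\end{equation}
We may center $\alpha$. Both sides are continuous under rotations of $\alpha$, so we may also assume that every nonzero position has $a_2\ne0$. Let $(A_s,W_s)$ be an optimal coupling of $\alpha$ and $\mu_s$. The left side of \eqref{eq:goal} is at most $\sum_{\sigma,\sigma'}J_{\sigma\sigma'}$, where
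\[
J_{\sigma\sigma'}=\sum_s\E\big[\ip{A_s}{W_s}_+\mathbf 1_{\{\sigma(W_s)_1>0,\ \sigma'(A_s)_2>0\}}\big].
\]

Fix a sign pattern and work in its reflected coordinates. Peel the restriction of $\alpha$ to $\{a_2>0\}$ by the chain rule, obtaining layers $R(u)$. By \eqref{eq:affine} and Lemma~\ref{lem:chain}(a), Lemma~\ref{lem:layers} applies with $w(a,x)=\ip ax_+$ and $L=3$. Summing over $s$ and using Lemma~\ref{lem:cluster} gives
\[
J_{\sigma\sigma'}\le6\int\sum_{a\in R(u)}\sum_s\sum_{x\in Q_s(u)}\ip ax_+\,du
\le108\int\sum_{a\in R(u)}\max_{c\in\cC(u)}\ip a{y(c)}_+\,du,
\]
where an empty maximum is zero.

At each time $u$ with $\cC(u)$ nonempty, let every $a\in R(u)$ choose a maximizing cluster. For each cluster, keep only the position of highest value among those that chose it. This gives a matching between $R(u)$ and $\cC(u)$. By Lemma~\ref{lem:chain}(c), applied to the chain $R(u)$, the matching retains at least one third of the value.

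Integrate these matchings over $u$ and add the four sign patterns. Each position takes part in at most two patterns. We obtain a measure $\pi$ with marginals at most $2\alpha$ and $\bar\lambda$ such that
\begin{equation}\label{eq:matching}
\sum_s\MC(\alpha,\mu_s)\le324\int\ip a{y(c)}_+\,d\pi.
\end{equation}

\paragraph{Accounting for the discarded clusters.}
Write $\pi=\pi'+\pi''$, where $\pi'\{(a,c)\}=\pi\{(a,c)\}\,\lambda_0\{c\}/\bar\lambda\{c\}$. The measure $\pi'/4$ has marginals at most $\alpha$ and $\lambda$, so Lemma~\ref{lem:realize} gives
\[
\int\ip a{y(c)}_+\,d\pi'\le8\MC(\alpha,\nu_\gamma).
\]
A cluster $c$ charged by $\pi''$ is not exhausted by time $1$ in the final peeling. Integrating \eqref{eq:basis} over $[0,1]$ shows that $|\ip a{y(c)}|\le\int|\ip a{y(c')}|\,d\lambda_0(c')$. Consequently,
\[
\int\ip a{y(c)}_+\,d\pi''\le8\iint|\ip a{y(c)}|\,d\alpha\,d\lambda
=16\iint\ip a{y(c)}_+\,d\alpha\,d\lambda\le32\MC(\alpha,\nu_\gamma).
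\]
The equality holds because $\alpha$ is centered, and the last step is Lemma~\ref{lem:realize} applied to $\alpha\otimes\lambda$. Together with \eqref{eq:matching}, these bounds prove \eqref{eq:goal} with $C_0=324\cdot40$.

\paragraph{General distributions.}
Approximate each $\mu_s$ in the Wasserstein-1 distance $\mathcal W_1$ by centered, finitely supported laws, and let $\gamma_n$ be the corresponding couplings. They are tight, so a subsequence converges weakly to a coupling $\gamma$ of the $\mu_s$. The marginals converge in $\mathcal W_1$, so their first moments are uniformly integrable. Hence $\nu_{\gamma_n}\to\nu_\gamma$ in $\mathcal W_1$ along this subsequence. Gluing couplings shows that
\[
|\MC(\alpha,\nu)-\MC(\alpha,\nu')|\le\max_{a\in\operatorname{supp}\alpha}\|a\|_2\;\mathcal W_1(\nu,\nu').
\]
Thus \eqref{eq:goal} passes to the limit for every task. \qed

\subsection{Proof of Proposition~\ref{prop:sym}}

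By the preceding limiting argument, we may assume that the $\mu_s$ are finitely supported. Peel their nonzero atoms by the basis rule. The layers $Q_s(u)$ have at most $k$ elements and are empty after time $1$. Number the elements of each layer.

For each $i\le k$, consider the clusters formed from the $i$th elements of the layers at time $u$, and apply the basis rule to those with nonzero vector. Let $\cC(u)$ collect the selected clusters over all $i$. It has at most $k^2$ members and uses each atom at most $k$ times. For each $i$, split the $i$th elements into two parts according to the sign of $\ip ax$, and apply \eqref{eq:basis} to the sum of each part. This gives
\[
\sum_s\sum_{x\in Q_s(u)}|\ip ax|\le2\sum_{c\in\cC(u)}|\ip a{y(c)}|.
\]
The measure $\lambda=(2k^2)^{-1}\int\sum_{c\in\cC(u)}\delta_c\,du$ satisfies the hypotheses of Lemma~\ref{lem:realize}. Let $\gamma$ be the resulting coupling.

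Now peel the nonzero positions of a symmetric task $\alpha$ by the basis rule, obtaining $R(u)$. Put $\pi=\int\sum_{a\in R(u)}\sum_{c\in\cC(u)}\delta_{(a,c)}\,du$. Lemma~\ref{lem:layers}, with $w(a,x)=|\ip ax|$ and $L=1$, yields
\[
\sum_s\MC(\alpha,\mu_s)\le4\int|\ip a{y(c)}|\,d\pi.
\]
The marginals of $\pi$ are at most $k^2\alpha$ and $2k^3\lambda$. By Lemma~\ref{lem:realize}, the integral of the positive part is at most $4k^3\MC(\alpha,\nu_\gamma)$. Since $\alpha$ is symmetric, replacing $a$ by $-a$ gives the same bound for the negative part. The total factor is $32k^3$. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

We will construct finite sets $P_1,\dots,P_m$ of nonzero vectors, a finitely supported random weight vector $\Theta$, and points $x_s(\theta)\in P_s$ for $\theta$ in its support, with two properties.
\begin{enumerate}
\item[(H1)] $1-\eta\le\ip\theta{x_s(\theta)}\le1$, and $\ip\theta x\le0$ for every other $x\in P_s$.
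\item[(H2)] For $s<t$, \ $\sum_{x\in P_s}\max_{x'\in P_t}\P\big(x_s(\Theta)=x,\ x_t(\Theta)=x'\big)\le\eta/m^2$.
\end{enumerate}

\paragraph{These properties imply the bound.}
Let $B=\max_\theta\sum_s\sum_{x\in P_s}(1+|\ip\theta x|)$ and $q=\eta/B$. Let $Y_s$ take each value in $P_s$ with probability $q$, and the value $0$ otherwise. Give group $s$ the output $Y_s/p_s$, so that $\mu_s$ is the law of $Y_s-\E Y_s$. Note that $|\ip\theta{\sum_s\E Y_s}|\le qB=\eta$.

Admitting exactly the type $x_s(\theta)$ in each group is a fair decision with quota $q$. Therefore
\[
\OPT(\alpha_{\theta,q})\ge q\big(m(1-\eta)-\eta\big)\ge qm(1-2\eta)>0.
\]
Given a fair release $Z$, couple the $Y_s$ as in Lemma~\ref{lem:reduction}(ii). Let $N_\theta$ be the number of groups with $Y_s=x_s(\theta)$. By (H1), $\ip\theta{\sum_sY_s}\le N_\theta\le1+\binom{N_\theta}2$. Since the admission event has probability $q$,
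\[
\VAL(Z,\alpha_{\theta,q})\le q(1+\eta)+\sum_{s<t}\P\big(Y_s=x_s(\theta),\ Y_t=x_t(\theta)\big).
\]
When $\theta$ is averaged over the law of $\Theta$, the term for $(s,t)$ becomes
\[
\sum_{x\in P_s}\sum_{x'\in P_t}\P(Y_s=x,Y_t=x')\,\P\big(x_s(\Theta)=x,\ x_t(\Theta)=x'\big)\le q\eta/m^2,
\]
by (H2) and $\P(Y_s=x)=q$. So some $\theta$ has $\VAL(Z,\alpha_{\theta,q})\le q(1+2\eta)$. The bound follows because $(1-2\eta)/(1+2\eta)\ge1-4\eta$.

\paragraph{Three outputs.}
Let $b=\lceil4m^2/\eta\rceil$ and $\rho=b^{-2}$. Draw digits $d_1,\dots,d_m$ independently and uniformly from $\{0,\dots,b-1\}$. Put $\tau=\sum_jd_j\rho^j$ and $\Theta=(1,\tau,\tau^2)$. For every string $e$ of $s$ digits, let $t_e=\sum_{j\le s}e_j\rho^j$. The set $P_s$ consists of the coefficient vectors of the quadratic polynomials
\[
\tau\longmapsto1-4\rho^{-2s}(\tau-t_e)^2,
\]
and $x_s(\Theta)$ corresponds to $e=(d_1,\dots,d_s)$.

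For every $j$ we have $(b-1)\sum_{i>j}\rho^i\le\rho^j/b$. If $e=(d_1,\dots,d_s)$, then $|\tau-t_e|\le\rho^s/b$, and the polynomial has value in $[1-4/b^2,1]$. Otherwise, let $j\le s$ be the first digit at which they differ. Then $|\tau-t_e|\ge\rho^j(1-1/b)\ge\rho^s/2$, and the value is nonpositive. This proves (H1).

The sum in (H2) equals $b^sb^{-t}\le1/b$. Finally, $B\le5mb^{5m}$, which gives the stated bound on $q$.

\paragraph{Six outputs.}
With the same $b$, draw $(u,v)$ uniformly from $[mb]\times[b]$, and put $\Theta=(1,u,v,u^2,uv,v^2)$. Let $P_s$ consist of the coefficient vectors of the polynomials $1-(u+sv-j)^2$ for $j\in[2mb]$. Let $x_s(\Theta)$ correspond to $j=u+sv$. Property (H1) holds because $u+sv-j$ is an integer. For $s\ne t$, the values $u+sv$ and $u+tv$ determine $(u,v)$. The sum in (H2) is thus at most $2mb/(mb^2)=2/b$. Here $B\le16m^4b^3$, so $q\ge(\eta/m)^{O(1)}$. \qed

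\subsection{Proof of Theorem~\ref{thm:unit}}

Let $n\ge m$. For an $n\times n$ matrix $\Delta$ over $\mathbb F_2$, and independent uniform $v,w\in\mathbb F_2^n$, define
\[
r(\Delta)=\E_{v,w}(-1)^{v^\top\Delta w}=2^{-\operatorname{rank}\Delta}.
\]
The function $r(r-1/2)$ equals $1/2$ at $\Delta=0$ and is nonpositive elsewhere. We realize it as an inner product.

The unit vectors $\xi_0=(1,0)$, $\xi_1=(0,1)$ and $\zeta_j=(1,(-1)^j)/\sqrt2$ satisfy $\sqrt2\ip{\xi_i}{\zeta_j}=(-1)^{ij}$ for $i,j\in\{0,1\}$. For $z\in\mathbb F_2^n$, $s\in[m]$ and binary matrices $C,D$, define
\[
\phi_{z,C}(v,w)=(-1)^{v^\top Cw}\xi_{v^\top z},\qquad
\psi_{s,D}(v,w)=(-1)^{v^\top Dw}\zeta_{w_s}.
\]
These are unit vectors in the finite-dimensional space of $\R^2$-valued functions of $(v,w)$, with the inner product given by averaging. If $e_s$ is the $s$th standard basis vector of $\mathbb F_2^n$, then $\sqrt2\ip{\phi_{z,C}}{\psi_{s,D}}=r(\Delta)$ for $\Delta=C+D+ze_s^\top$. With $L=2+2^{-1/2}$, the vectors
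\begin{align*}
a(z,C)&=L^{-1/2}\big(\sqrt2\,\phi_{z,C}\otimes\phi_{z,C},\ -2^{-1/4}\phi_{z,C}\big),\\
x(s,D)&=L^{-1/2}\big(\sqrt2\,\psi_{s,D}\otimes\psi_{s,D},\ 2^{-1/4}\psi_{s,D}\big)
\end{align*}
have norm $1$, and their inner product is $r(\Delta)(r(\Delta)-1/2)/L$. It equals $g:=1/(2L)>1/6$ if $\Delta=0$, and is nonpositive otherwise.

Let the feature be a uniform matrix $D$, independent of the uniform group $S$, and let $U=x(S,D)$. For each $z$, let $\alpha_z$ be the law of $a(z,C)$ for uniform $C$. For $A\sim\alpha_z$, the utility of the lottery satisfies
\[
|\ip{\E A}{\E U}|\le\E_\Delta r(\Delta)=\P(v=0\text{ or }w=0)\le2^{1-n},
\]
where $\Delta$ is uniform. The matrix $C=D+ze_S^\top$ is uniform in every group, so $a(z,C)$ is a fair decision. Hence $\OPT(\alpha_z)\ge g-2^{1-n}$.

Let $Z$ be fair. As in the proof of Lemma~\ref{lem:reduction}(ii), draw $D_1,\dots,D_m$ given $Z$ from the conditional laws of $D$ in the $m$ groups. Any decision for $\alpha_z$ drawn from $Z$ can be written as $A=a(z,C)$ with $C$ drawn from $Z$. It satisfies
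\[
\E\ip AU\le\frac gm\,\E\,\#\{s:D_s+ze_s^\top=C\}
\le\frac gm\Big(1+\sum_{s<t}\P\big(D_s+D_t=z(e_s+e_t)^\top\big)\Big).
\]
For fixed $D_s$ and $D_t$, at most one $z$ satisfies the last equation. Averaging over $z$ shows that some task has
\[
\VAL(Z,\alpha_z)\le\frac gm\big(1+m^22^{-n}\big)+2^{1-n}.
\]
Taking $n$ large proves both claims. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use Lemma~\ref{lem:reduction} throughout. For $k=1$, evaluate the quantile functions of $\mu_1,\dots,\mu_m$ and of $\alpha$ at one uniform random variable. By the rearrangement inequality, every pair $(A,V_s)$ is then optimal. The coupling of the $V_s$ does not depend on $\alpha$, so its price is $1$.

In any dimension, the independent coupling $\gamma$ satisfies $\E[\sum_tV_t\mid V_s]=V_s$. Drawing the decision from $V_s$ alone gives $\MC(\alpha,\nu_\gamma)\ge\MC(\alpha,\mu_s)$ for every $s$. Hence $\kappa(k,m)\le m$. Theorem~\ref{thm:plane} gives $\kappa(2,m)\le C_0$. Theorem~\ref{thm:three}, with zero coordinates added and $\eta\to0$, gives $\kappa(k,m)\ge m$ for $k\ge3$.

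For the lower bound in the plane, let $V_1=\pm(1,0)$ and $V_2=\pm(0,1)$ with uniform signs, and let the other $V_s$ be zero. The selection tasks with quota $1/2$ and weights $(1,1)$ and $(1,-1)$ both have $\OPT=1$. If the two signs agree with probability $t$ under a coupling, these tasks have values $t$ and $1-t$. One of them is at most $1/2$. \qed

\subsection{Proof of Corollary~\ref{cor:convex}}

Suppose a coupling $(V_s)\sim\gamma$ satisfies $\sum_s\MC(\alpha,\mu_s)\le\kappa\MC(\alpha,\nu_\gamma)$ for every task. Let $h(x)=\max_a\{\ip ax-b(a)\}$, where $a$ ranges over a finite set. Given another coupling $(V'_s)$, let $\alpha$ be the law of a maximizing slope at $\sum_sV'_s$. Then
\[
\E\,h\Big(\sum_sV'_s\Big)\le\sum_s\MC(\alpha,\mu_s)-\int b\,d\alpha
\le\kappa\MC(\alpha,\nu_\gamma)-\int b\,d\alpha\le\E\,h\Big(\kappa\sum_sV_s\Big).
\]
Every real-valued convex function is an increasing limit of such functions, so monotone convergence extends the inequality to all of them. This proves \eqref{eq:convex} in the plane, and its analogue with constant $m$ in every dimension.

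Conversely, suppose $\gamma$ satisfies \eqref{eq:convex} with a constant $\kappa>0$. For a selection task $\alpha_{\theta,q}$, glue optimal couplings of $\alpha_{\theta,q}$ and the $\mu_s$ along the decision. This gives a coupling $\gamma'$ with $\MC(\alpha_{\theta,q},\nu_{\gamma'})=\OPT(\alpha_{\theta,q})$. The upper-tail formula
\[
\MC(\alpha_{\theta,q},\nu)=\min_{t\in\R}\Big\{qt+\int(\ip\theta x-t)_+\,d\nu(x)\Big\}
\]
has a convex integrand, so $\OPT(\alpha_{\theta,q})\le\kappa\MC(\alpha_{\theta,q},\nu_\gamma)$. For $k\ge3$, Theorem~\ref{thm:three} and Lemma~\ref{lem:reduction}(iii) force $\kappa\ge m$. \qed

\subsection{Proof of Proposition~\ref{prop:bary}}

Let $W\sim N(0,\operatorname{diag}(1,\varepsilon^2))$ be independent of $S$, and let $B=\frac12\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The two groups have outputs $(I+B)W$ and $(I-B)W$. The matrix $(I-B)(I+B)^{-1}$ is symmetric positive definite, so it is the optimal transport map between them. Their barycenter is the midpoint of this transport, which is the law of $W$. The optimal maps to it are the positive definite matrices $(I\pm B)^{-1}$. The barycenter release is therefore $Z=W$, and $\E[U\mid Z]=W$.

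Take $\theta=(0,1)$ and $q=1/2$. The second output has variance $1/4+\varepsilon^2$ in each group, so
\[
\OPT(\alpha_{\theta,q})=\frac{\sqrt{1/4+\varepsilon^2}}{\sqrt{2\pi}},\qquad
\VAL(Z,\alpha_{\theta,q})=\E(W_2)_+=\frac{\varepsilon}{\sqrt{2\pi}}.
\]
The ratio is at least $1/(2\varepsilon)$. \qed

\end{document}
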